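# Exponentially Strong Antithetic Variates in Every Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—An antithetic pair cancels the linear part of an integrand only when the sampling distribution is symmetric. We show that larger antithetic groups need no symmetry, no independence between coordinates, and no bound on the dimension. For every log-concave distribution and every $k$, we construct $k$ dependent samples with the correct marginals. For all square-integrable integrands at once, they multiply the linear part of the Monte Carlo variance by at most $Ce^{-ck}$ and the remaining part by at most $1+C/k$. The constants are universal, and both orders are optimal. The result extends to nonlinear function spaces of any finite dimension that satisfy a reverse Poincaré inequality, with applications to additive integrands, strongly monotone operators, and stochastic optimization. The proof correlates two blocks of Langevin diffusions so that the quadratic variation of their sum is almost deterministic. A Fisher information estimate then removes nearly all other dependence between blocks.**

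***Index Terms*—Variance reduction, antithetic variates, log-concave distributions, complete mixability, control variates.**

## I. Introduction

The antithetic variates method [2] estimates $\mathbb E f(X)$ by averaging $f$ over dependent copies of $X$. Hashemi, Lee, and Makur [1] asked how large a gain this method can guarantee. For pairs of samples with i.i.d. coordinates and strongly isotonic integrands, they gave an answer in terms of the *antithetic index* $\tau$. For a real random variable, this index satisfies

$$\min \operatorname{var}(X_1+X_2)=2\,(\operatorname{var}(X)-\tau),$$

where the minimum is over all pairs of copies of $X$. It thus also measures what a pair cannot do. For the exponential distribution, a fraction $2-\pi^2/6\approx0.355$ of the Monte Carlo variance survives even when $f$ is linear.

We ask what is possible with $k$ samples and dependent coordinates. A natural benchmark is the oracle control variate estimator. It subtracts the best centered linear approximation $\Pi f$ from $f$ and has variance $\operatorname{var}(f-\Pi f)/k$. In dimension $d$, the oracle knows $d$ coefficients that depend on $f$, and $k\ll d$ evaluations cannot determine them.

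We show that, for log-concave distributions, antithetic sampling essentially meets this benchmark with $k$ independent of $d$. One joint law, chosen without reference to $f$, satisfies

$$\operatorname{var}\Big(\frac1k\sum_{i=1}^k f(X_i)\Big)\le\frac{(1+C/k)\operatorname{var}(f-\Pi f)+Ce^{-ck}\operatorname{var}(\Pi f)}{k}.\tag{1}$$

### A. Main Contributions

1) We prove an inequality of the form (1) for every function space satisfying a reverse Poincaré inequality (Theorem 1). We deduce (1) for all log-concave distributions (Theorem 2).
2) We show that two i.i.d. samples can be coupled so that their total is Gaussian up to an exponentially small, dimension-free error (Theorem 3).
3) We show that both coefficients in (1) have optimal order (Proposition 4).
4) We apply these results to additive integrands and strongly monotone operators (Proposition 5), and to stochastic optimization (Proposition 6).

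### B. Related Literature

Latin hypercube sampling asymptotically removes the additive part of an integrand [3] and inflates no variance by more than $k/(k-1)$ [4]. It is built on independent coordinates, and its gain on linear functions is polynomial in $k$. Couplings with constant sum are studied under the name *complete mixability* [5], [6], mainly on the real line, and in multi-marginal transport with repulsive harmonic cost [7].

Coupling Markov processes through their noise is an established variance reduction technique [8], [9]. Farell [10] recently analyzed Langevin chains whose noises sum to zero. Cancellation is exact for Gaussian targets. For other strongly log-concave targets, his bound on the variance ratio grows with $d$ and does not tend to zero with $k$.

The best dimension-free rate we know for the sample mean is $O(k^{-2})$. It follows by coupling two blocks to opposite Gaussian vectors, using the Wasserstein central limit theorem of Courtade, Fathi, and Pananjady [11] or its matrix form in [12]. This uses the recent resolution of the Kannan–Lovász–Simonovits (KLS) conjecture [13]–[16].

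The closest technical work is that of Brazitikos [12]. He shows that a sum of *independent* log-concave vectors is exponentially close to a law lying between two Gaussians in convex order. Such a sum need not be exponentially close to any symmetric law, because its skewness persists. We borrow his trace exponential argument, which we reprove in Lemma 8. We also follow his use of directional stopping and of convex separation. Gaussian comparison through quadratic variation appears earlier in [17], [18]. Our Fisher information estimates adapt ideas of Johnson and Barron [19] and the Stein kernel construction of [11]. The new steps are the steering of the quadratic variation by correlation (Section IV) and the resampling argument that yields the factor $1+C/k$ (Section V).

### C. Outline

Section II states the results. Section III proves two auxiliary estimates, and Section IV constructs the Gaussian coupling. Section V proves the variance inequalities. Section VI treats the lower bounds and applications, and Section VII concludes.

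## II. Main Results

### A. Preliminaries

The letters $C,c$ denote positive universal constants that may change between lines. We write $\preceq$ for the semidefinite order and $Z_+$ for the positive part of a symmetric matrix. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $|\cdot|$ is the Euclidean or Frobenius norm. The variance of a vector is the sum of the variances of its coordinates.

A *$k$-coupling* of $\mu$ is a random tuple $(X_1,\dots,X_k)$ in which each $X_i$ has law $\mu$. It defines the unbiased estimator $\hat f_k=\frac1k\sum_i f(X_i)$.

**Assumption 1** (Log-concavity). The probability measure $\mu$ on $\mathbb R^d$ has density $e^{-V}$, where $V:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex.

The *Poincaré constant* $C_P(\mu)$ is the least constant for which $\operatorname{var}(f)\le C_P(\mu)\,\mathbb E|\nabla f|^2$ for all locally Lipschitz $f$. It is finite under Assumption 1 [20]. The KLS theorem [13]–[16] states that $C_P(\mu)$ is bounded by a universal constant whenever $\mu$ is log-concave with identity covariance. The bound $161$ is given in [16, Theorem 1]. We use this theorem only to deduce Theorem 2.

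**Assumption 2** (Reverse Poincaré inequality). The set $\mathcal F\neq\{0\}$ is a finite-dimensional linear space of Lipschitz functions on $\mathbb R^d$ with mean zero under $\mu$, and

$$C_P(\mu)\operatorname{Lip}(f)^2\le\kappa\operatorname{var}(f)\qquad\text{for all }f\in\mathcal F.$$

Necessarily $\kappa\ge1$. This assumption takes the place of the anti-Lipschitz condition in [1]. Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal F$. Let $F=(F_1,\dots,F_n)$ be an orthonormal basis of $\mathcal F$, and put $Y=F(X)$ with $X\sim\mu$. After a dilation of $\mathbb R^d$, we may assume in the proofs that

$$\mathbb EY=0,\qquad\operatorname{cov}(Y)=I,\qquad\operatorname{Lip}(F)\le1,\qquad C_P(\mu)\le\kappa.\tag{2}$$

### B. Antithetic Variates

**Theorem 1** (Exponential antithetic variance reduction). *Under Assumptions 1 and 2, for every $k\ge1$ there is an exchangeable $k$-coupling of $\mu$ such that every $f\in L^2(\mu)$ satisfies*

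$$k\operatorname{var}(\hat f_k)\le\Big(1+\frac{C\kappa^2}{k}\Big)\operatorname{var}(f-\Pi f)+C\kappa^2e^{-ck/\kappa^3}\operatorname{var}(\Pi f).$$

Neither $d$ nor $\dim\mathcal F$ appears in the bound. It extends to vector-valued $f$ by summing over coordinates.

**Theorem 2** (All log-concave distributions). *Let $\mu$ be log-concave, and let $\Pi$ project onto the centered linear functions. For every $k$, some exchangeable $k$-coupling of $\mu$ satisfies (1) for all $f\in L^2(\mu)$. In particular,*

$$\operatorname{cov}\Big(\frac1k\sum_{i=1}^kX_i\Big)\preceq\frac{Ce^{-ck}}{k}\operatorname{cov}(X).$$

Theorems 1 and 2 are proved in Section V. The exponential rate comes from the following result, proved in Section IV.

**Theorem 3** (Gaussian coupling). *Assume (2) and Assumption 1. Let $m>32\kappa$ be an integer, and let $m_1,m_2\in\{m,m+1\}$. There are random vectors $S_1,S_2,G$ such that $S_a$ has the law of a sum of $m_a$ independent copies of $Y$, $G\sim\mathcal N(0,2mI)$, and*

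$$\operatorname{cov}(S_1+S_2-G)\preceq C\kappa^2e^{-cm/\kappa^3}I.$$

The next proposition, proved in Section VI-A, shows that only the constants in (1) can be improved.

**Proposition 4** (Optimality). *Let $\Pi$ be as in Theorem 2 and let $k\ge2$. Suppose a $k$-coupling satisfies $k\operatorname{var}(\hat f_k)\le a\operatorname{var}(f-\Pi f)+b\operatorname{var}(\Pi f)$ for all $f\in L^2(\mu)$.*

*(a) If $\mu=\mathsf{Exp}(1)$, then $b\ge2e^{-k}$.*

*(b) If $\mu=\mathcal N(0,I_d)$ and $b\le1$, then*

$$a\ge1+\frac{d}{d+1}\cdot\frac{(1-b)^2}{k-1}-\frac{k-1}{d+1}.$$

### C. Application to Nonlinear Integrands

**Proposition 5** (Nonlinear spaces). *Suppose that $\mu$ has mean zero, $V$ is smooth, and $\alpha I\preceq\nabla^2V\preceq\beta I$ with $\alpha>0$. After centering, each of the following spaces satisfies Assumption 2 with $\kappa$ independent of $d$.*

*(a) The functions $\sum_{j=1}^d\phi_j(x_j)$ with $\phi_j\in\Phi$. Here $\Phi$ is a fixed finite-dimensional space of smooth functions, not all constant, with bounded first and second derivatives.*

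*(b) The span of the coordinates of an $L$-Lipschitz map $g:\mathbb R^d\to\mathbb R^d$ satisfying $\langle g(x)-g(y),x-y\rangle\ge\gamma|x-y|^2$ with $\gamma>0$. Here one may take $\kappa=\beta L^2/(\alpha\gamma^2)$.*

Proposition 5 is proved in Section VI-B. With Theorem 1, part (a) gives a counterpart of Latin hypercube sampling for dependent coordinates.

### D. Application to Stochastic Optimization

Let $\psi$ have an $L$-Lipschitz gradient and be bounded below. Let $g(w,X)$ be an unbiased estimate of $\nabla\psi(w)$, where $X$ is log-concave. Suppose that, for every $w$, its variance is at most $\sigma^2$ and its mean squared distance from the affine functions of $X$ is at most $\sigma_0^2$. Consider the iteration

$$w_{t+1}=w_t-\frac\eta k\sum_{i=1}^kg(w_t,X_{t,i}),$$

where the batches are drawn independently from the coupling in Theorem 2.

**Proposition 6** (Antithetic SGD). *If $0<\eta\le1/L$, then*

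$$\frac1T\sum_{t=1}^T\mathbb E|\nabla\psi(w_t)|^2\le\frac{2(\psi(w_1)-\inf\psi)}{T\eta}+\frac{L\eta}{k}\Big[\Big(1+\frac Ck\Big)\sigma_0^2+Ce^{-ck}\sigma^2\Big].$$

Proposition 6 is proved in Section VI-C. Unlike [1, Theorem 14], it requires no monotonicity. For oracles that are affine in the noise, the noise floor decays exponentially in the batch size.

## III. Proofs of Martingale and Matrix Estimates

### A. Gaussian Approximation of Martingales

**Lemma 7.** *Let $(N_s)_{0\le s\le T}$ be a continuous square-integrable martingale in $\mathbb R^n$ with $N_0=0$ and matrix quadratic variation $Q_s$. For every deterministic $B\succ0$, there is $G\sim\mathcal N(0,B)$, on an extension of the probability space, such that*

$$\mathbb E|N_T-G|^2\le\mathbb E\|Q_T-B\|_1.$$

*Proof.* We construct a piecewise constant orthogonal projection $\Theta_s$, starting from $I$. Put $N'=\int\Theta\,dN$ and $Q'=\int\Theta\,dQ\,\Theta$. When $B-Q'$ first becomes singular on the range of $\Theta$, choose measurably a unit null vector in that range and remove its direction from $\Theta$. Repeat this, several times at the same instant if necessary, until time $T$.

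We obtain orthonormal vectors $v_j$, removed at stopping times $\rho_j$. Each removed vector stays in the kernel of $B-Q'$, so $Q'\preceq B$ throughout. Since $\Theta v_j=v_j$ before $\rho_j$, we have $v_j^{\mathsf T}Q_{\rho_j}v_j=v_j^{\mathsf T}Q'_{\rho_j}v_j=v_j^{\mathsf T}Bv_j$. Therefore

$$\ell:=\int_0^T\operatorname{tr}\big((I-\Theta)\,dQ\big)=\sum_jv_j^{\mathsf T}(Q_T-B)v_j\le\operatorname{tr}(Q_T-B)_+.$$

Let $G=N'_T+(B-Q'_T)^{1/2}\xi$, where $\xi$ is an independent standard Gaussian. For each $\theta$, the process $\exp(i\langle\theta,N'\rangle+\theta^{\mathsf T}Q'\theta/2)$ is a bounded martingale. Hence $G\sim\mathcal N(0,B)$. Finally, $\operatorname{tr}Q'_T=\operatorname{tr}Q_T-\ell$, so

$$\mathbb E|N_T-G|^2=\mathbb E[\ell+\operatorname{tr}(B-Q'_T)]=\mathbb E[2\ell-\operatorname{tr}(Q_T-B)]\le\mathbb E\|Q_T-B\|_1.\qquad\square$$

### B. Weighted Matrix Concentration

Fix $M\succ0$ and put $r=m/(40\kappa)$. For a symmetric matrix $Z$, define

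$$\Psi(Z)=M^{-1/2}(M^{1/2}ZM^{1/2})_+M^{-1/2},\qquad\omega(Z)=\Psi(Z-rI)+\Psi(-Z-rI).$$

Since $\Psi(Z)\succeq0$ and $\Psi(Z)\succeq Z$, we have

$$\omega(Z)\succeq0,\qquad\pm Z\preceq rI+\omega(Z).\tag{3}$$

**Lemma 8.** *Let $(A_t)_{0\le t\le T}$ be a measurable process of symmetric matrices with $\|A_t\|\le2$ and $\int_0^Te^{t/\kappa}\,\mathbb EA_t^2\,dt\preceq12I$. Put $Q=\int_0^TA_t\,dt$. If $Z$ is a sum of at most $2m$ independent copies of $Q-\mathbb EQ$, then*

$$\mathbb E\operatorname{tr}(M\omega(Z))\le C\kappa^2e^{-cm/\kappa^3}\operatorname{tr}M.$$

*Proof.* Convexity of the trace exponential gives, for symmetric $H,H'$,

$$\operatorname{tr}e^{H+H'}\ge\operatorname{tr}\big(e^H(I+H')\big).\tag{4}$$

We first follow [12, Lemma 2.1]. Fix $H$ and $|\lambda|\le1/(4\kappa)$. Set $Q^t=\int_t^TA_u\,du$ and $U=\kappa\lambda A_t$, and define

$$\delta(t)=\operatorname{tr}\big(e^{H+\lambda Q^t}-e^H-\lambda e^HQ^t\big).$$

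Since $\|U\|\le1/2$, we have $\log(I-U)\succeq-U-U^2$. The Golden–Thompson inequality and (4) yield

$$\operatorname{tr}\big(e^{H+\lambda Q^t}(I-U)\big)\ge\operatorname{tr}e^{H+\lambda Q^t+\log(I-U)}\ge\operatorname{tr}\big(e^H(I+\lambda Q^t-U-U^2)\big).$$

Rearranging, for almost every $t$,

$$-\kappa\,\delta'(t)=\operatorname{tr}\big((e^{H+\lambda Q^t}-e^H)U\big)\le\delta(t)+\kappa^2\lambda^2\operatorname{tr}(e^HA_t^2).$$

Integrating against $e^{t/\kappa}$ and using $\delta(T)=0$ gives $\mathbb E\delta(0)\le12\kappa\lambda^2\operatorname{tr}e^H$. By (4) again,

$$\mathbb E\operatorname{tr}e^{H+\lambda Q}\le\operatorname{tr}\big(e^H(I+\lambda\mathbb EQ+12\kappa\lambda^2I)\big)\le e^{12\kappa\lambda^2}\operatorname{tr}e^{H+\lambda\mathbb EQ}.$$

Since $H$ is arbitrary, we may apply this conditionally to each summand of $Z$. We obtain

$$\mathbb E\operatorname{tr}e^{\log M+\lambda Z}\le e^{24m\kappa\lambda^2}\operatorname{tr}M.\tag{5}$$

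Next, let $Z'$ be symmetric, $\lambda>0$, and $0\prec N\preceq M$. By (4) and operator monotonicity of the logarithm,

$$\operatorname{tr}e^{\log M+\lambda Z'}\ge\operatorname{tr}\big(N(I+\log M-\log N+\lambda Z')\big)\ge\lambda\operatorname{tr}(NZ').$$

The supremum of $\operatorname{tr}(NZ')$ over such $N$ is $\operatorname{tr}(M\Psi(Z'))$. Taking $Z'=\pm Z-rI$ and using (5), we get

$$\mathbb E\operatorname{tr}(M\omega(Z))\le2\lambda^{-1}e^{-\lambda r+24m\kappa\lambda^2}\operatorname{tr}M.$$

The choice $\lambda=1/(1920\kappa^2)$ completes the proof. $\square$

## IV. Proof of the Gaussian Coupling

We now prove Theorem 3. By Appendix A, we may assume that $V$ and $F$ are smooth, and that $\nabla^2V$, the Jacobian $DF$, and all their derivatives are bounded.

### A. Martingale Representation

Let $P_t$ be the semigroup of the Langevin equation

$$dX(s)=-\nabla V(X(s))\,ds+\sqrt2\,dB(s),\tag{6}$$

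which has stationary law $\mu$. Convexity of $V$ makes the solution a $1$-Lipschitz function of its starting point. Thus the Jacobian $J_t=D(P_tF)$ satisfies $\|J_t\|\le1$. Define

$$A_t(x)=2J_t(x)J_t(x)^{\mathsf T},\qquad\bar A_t=\mathbb E_\mu A_t,\qquad K_t=\operatorname{cov}_\mu(P_tF).$$

Itô's formula gives

$$F(X(T))=P_TF(X(0))+\sqrt2\int_0^TJ_{T-s}(X(s))\,dB(s).\tag{7}$$

Taking covariances in stationarity yields $K_t=I-\int_0^t\bar A_u\,du$. The Poincaré inequality gives $\bar A_t\succeq(2/\kappa)K_t$, and $0\preceq A_t\preceq2I$. Hence $(1-2t)I\preceq K_t\preceq e^{-2t/\kappa}I$. It follows that

$$\bar A_t\succeq\kappa^{-1}I\qquad(0\le t\le1/4),\tag{8}$$

and, by integration by parts,

$$\int_0^\infty e^{t/\kappa}\,\mathbb E_\mu A_t^2\,dt\preceq2\int_0^\infty e^{t/\kappa}\bar A_t\,dt=2I+\frac2\kappa\int_0^\infty e^{t/\kappa}K_t\,dt\preceq4I.\tag{9}$$

### B. Steering the Quadratic Variation

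Fix $M\succ0$ and $T\ge1$. Write $t=T-s$ for the remaining time. We run two blocks $\mathcal I_1,\mathcal I_2$ of solutions of (6), of sizes $m_1,m_2$, from independent samples of $\mu$.

Until $s=T-1/4$, all driving noises are independent. Block $a$ accumulates the fluctuation

$$\Delta_a=\sum_{i\in\mathcal I_a}\int_{1/4}^T\big(A_t(X_i(T-t))-\bar A_t\big)\,dt$$

in its quadratic variation. In the remaining time, we correlate the blocks so as to cancel both $\Delta_a$ and the new fluctuations

$$Z_a=\sum_{i\in\mathcal I_a}\big(A_t(X_i(s))-\bar A_t\big).$$

To do so, define

$$\begin{aligned}
D&=-Z_1-Z_2-4\Delta_1-4\Delta_2-4(m_1+m_2-2m)I,\\
\Omega&=\omega(Z_1)+\omega(Z_2)+4\omega(\Delta_1)+4\omega(\Delta_2)+e^{-T}I,\\
\Lambda&=\tfrac{m}{2\kappa}I+\Omega.
\end{aligned}$$

Let $\sigma_a$ be the $n\times(m_ad+n)$ matrix formed by placing the matrices $\sqrt2J_t(X_i(s))$, $i\in\mathcal I_a$, and $(2\Omega)^{1/2}$ side by side. Its last $n$ columns will carry a small auxiliary noise. Put

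$$\Gamma_a=\sigma_a\sigma_a^{\mathsf T}=m_a\bar A_t+Z_a+2\Omega.$$

By (3), (8), and $m>32\kappa$,

$$\Gamma_a\succeq(m/\kappa-r)I+\Omega\succeq\Lambda,\qquad\pm D\preceq(10r+8)I+\Omega\preceq\Lambda.$$

Consequently, the matrix

$$R=\tfrac12\,\sigma_1^{\mathsf T}\Gamma_1^{-1}D\,\Gamma_2^{-1}\sigma_2$$

satisfies $\sigma_1R\sigma_2^{\mathsf T}=D/2$ and $\|R\|\le1/2$. For the norm bound, note that $\sigma_a^{\mathsf T}\Gamma_a^{-1/2}$, $\Gamma_a^{-1/2}\Lambda^{1/2}$, and $\Lambda^{-1/2}D\Lambda^{-1/2}$ are all contractions.

Take fresh independent standard Brownian motions $B_1,B'$ of dimensions $m_1d+n$ and $m_2d+n$. Set

$$dB_2=R^{\mathsf T}dB_1+(I-R^{\mathsf T}R)^{1/2}dB',$$

and drive block $a$ by the first $m_ad$ coordinates of $B_a$. Given $\Delta_1,\Delta_2$, the resulting system has Lipschitz drift and bounded, locally Lipschitz diffusion coefficients. Here we use that $\omega$ is Lipschitz, $\Omega\succeq e^{-T}I$, and $\|R\|\le1/2$. The system therefore has a strong solution up to time $T$.

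By Lévy's characterization, $B_2$ is a standard Brownian motion in the joint filtration. Thus **each block, considered alone, still consists of independent stationary solutions of (6)**. In particular, $S_a=\sum_{i\in\mathcal I_a}F(X_i(T))$ has the required law.

Let $N$ be the sum of the stochastic integrals in (7) over both blocks, together with the two auxiliary integrals. In the last stage, $dN=\sigma_1dB_1+\sigma_2dB_2$, whose quadratic variation grows at rate $\Gamma_1+\Gamma_2+D$. The terms $Z_a$ and $\Delta_a$ cancel, leaving

$$\langle N\rangle_T=2mI-(m_1+m_2)K_T+4\int_{T-1/4}^T\Omega\,ds.\tag{10}$$

### C. Bounding the Error

Lemma 8 applies to each $\Delta_a$ by (9). It also applies to $Z_a$ at each fixed time: take a process that is constant on $[0,1]$ and zero afterwards, and use $4e\le12$. Both applications involve only one block at a time. Hence

$$w:=\mathbb E\int_{T-1/4}^T\operatorname{tr}(M\Omega)\,ds\le\big(C\kappa^2e^{-cm/\kappa^3}+e^{-T}\big)\operatorname{tr}M.$$

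Apply Lemma 7 to $M^{1/2}N$ with $B=2mM$. By (10), there is $G\sim\mathcal N(0,2mI)$ with

$$\mathbb E|M^{1/2}(N_T-G)|^2\le4w+(m_1+m_2)\operatorname{tr}(MK_T).$$

By (7), $S_1+S_2$ differs from $N_T$ by the two auxiliary integrals and the two sums $\sum_{i\in\mathcal I_a}P_TF(X_i(0))$. In the same weighted norm, these have second moments $2w$ and $m_a\operatorname{tr}(MK_T)$, respectively. Letting $T\to\infty$, we find

$$\inf\operatorname{tr}\big(M\operatorname{cov}(S_1+S_2-G)\big)\le C\kappa^2e^{-cm/\kappa^3}\operatorname{tr}M,$$

where the infimum is over all couplings of the three prescribed laws.

These couplings form a convex, weakly compact set. The covariance is an affine function on it, and is continuous because the marginals are fixed and square-integrable. By continuity, the last inequality holds for all $M\succeq0$. The minimax theorem over $\{M\succeq0:\operatorname{tr}M=1\}$ now gives one coupling for which the largest eigenvalue of the covariance is at most $C\kappa^2e^{-cm/\kappa^3}$. $\square$

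## V. Proofs of Antithetic Variates Results

Theorem 3 cancels the functions in $\mathcal F$, but it does not control other integrands. We will resample each block given a very slightly noisy version of its sum. The next two lemmas show that this forgets almost everything else.

By (2), the law of $Y$ satisfies the Poincaré inequality with constant $\kappa$ for smooth Lipschitz functions. For an integer $m>32\kappa$, put

$$j=\lfloor(m-1)/4\rfloor,\qquad\epsilon^2=2\kappa e^{-j/(2\kappa)}.$$

### A. Decay of Fisher Information

We say that a random vector $U$ has *information at most $\lambda$* if there is a vector field $s$ such that $\mathbb E[s(U)s(U)^{\mathsf T}]\preceq\lambda I$ and

$$\mathbb E\nabla g(U)=\mathbb E[s(U)g(U)]$$

for all bounded smooth $g$ with bounded derivatives. Taking $g=1$ shows that $\mathbb Es(U)=0$.

**Lemma 9.** *The sum of a $\mathcal N(0,\epsilon^2I/2)$ vector and at least $2j$ copies of $Y$, all independent, has information at most $2/j$.*

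*Proof.* Fix a unit vector $\theta$. For smooth Lipschitz $g$, the Poincaré inequality gives

$$|\mathbb E[\langle\theta,Y\rangle g(Y)]|^2\le\kappa\,\mathbb E|\nabla g(Y)|^2.$$

By the Riesz representation theorem, there is a field $v$ with $\mathbb E|v(Y)|^2\le\kappa$ and $\mathbb E[\langle\theta,Y\rangle g(Y)]=\mathbb E\langle v(Y),\nabla g(Y)\rangle$. Linear test functions show that $\mathbb Ev(Y)=\theta$.

Let $U$ be independent of $Y$, with information at most $\lambda$. For any $\rho\in\mathbb R$, the decomposition $\theta=(\theta-\rho v(Y))+\rho v(Y)$ gives

$$\mathbb E\,\partial_\theta g(U+Y)=\mathbb E[\zeta\,g(U+Y)],\qquad\zeta=\langle\theta-\rho v(Y),s(U)\rangle+\rho\langle\theta,Y\rangle.$$

The two terms of $\zeta$ are orthogonal, so $\mathbb E\zeta^2\le\lambda(1-2\rho+\kappa\rho^2)+\rho^2$. The displayed identity determines $\mathbb E[\zeta\mid U+Y]$, which is therefore linear in $\theta$. Choosing $\rho=\lambda/(1+\kappa\lambda)$ shows that $U+Y$ has information at most

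$$\lambda-\frac{\lambda^2}{1+\kappa\lambda}.$$

Iterate this decreasing recursion from the Gaussian value $2/\epsilon^2=\kappa^{-1}e^{j/(2\kappa)}$. While $\lambda\ge1/\kappa$, each step multiplies $\lambda$ by at most $1-1/(2\kappa)$. Thus $\lambda\le1/\kappa$ after $j$ steps. Each later step increases $1/\lambda$ by at least $1/2$. $\square$

### B. Conditioning on a Noisy Sum

**Lemma 10.** *Let $X_1,\dots,X_q$ be i.i.d. with law $\mu$, where $q\in\{m,m+1\}$. Let $W=\sum_iF(X_i)+\epsilon\xi$ with an independent standard Gaussian $\xi$. If $h\in L^2(\mu)$ is orthogonal to $\mathcal F$ and to the constants, then*

$$\Big\|\mathbb E\Big[\sum_{i=1}^qh(X_i)\,\Big|\,W\Big]\Big\|_{L^2}\le12\kappa\|h\|_{L^2}.$$

*Proof.* Put $Y=F(X_1)$. Since $q-1\ge4j$, we can write $W=Y+U+U'$ in law, with independent terms and with $U,U'$ as in Lemma 9. Let $s,s'$ be their vector fields, and put $\lambda=2/j$.

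For smooth compactly supported $g$, set $g_1(y)=\mathbb Eg(y+U+U')$. Then

$$\nabla^2g_1(y)=\mathbb E\big[s(U)s'(U')^{\mathsf T}g(y+U+U')\big].$$

Every matrix $H$ satisfies $\mathbb E(s(U)^{\mathsf T}Hs'(U'))^2\le\lambda^2|H|^2$. The Cauchy–Schwarz inequality therefore gives $|\nabla^2g_1(y)|^2\le\lambda^2\,\mathbb Eg(y+U+U')^2$.

Put $b=\mathbb E\nabla g_1(Y)$. Applying the Poincaré inequality twice,

$$\operatorname{var}\big(g_1(Y)-\langle b,Y\rangle\big)\le\kappa\,\mathbb E|\nabla g_1(Y)-b|^2\le\kappa^2\,\mathbb E|\nabla^2g_1(Y)|^2\le\kappa^2\lambda^2\,\mathbb Eg(W)^2.$$

Since $h(X_1)$ is orthogonal to every affine function of $Y$,

$$\Big|\mathbb E\Big[g(W)\sum_ih(X_i)\Big]\Big|=q\,|\mathbb E[h(X_1)g_1(Y)]|\le q\kappa\lambda\,\|h\|_{L^2}\|g(W)\|_{L^2}.$$

Finally, $q\lambda\le12$, and the test functions $g$ are dense in $L^2$ of the law of $W$. $\square$

### C. Proofs of Theorems 1 and 2

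*Proof of Theorem 1.* Put $m=\lfloor k/4\rfloor$. If $m\le32\kappa$, then $k\le132\kappa$, and independent samples satisfy the bound for a sufficiently large universal $C$.

Otherwise, split the indices into four blocks of sizes $m$ or $m+1$. Apply Theorem 3 to the first two blocks and to the last two. Glue the resulting couplings so that their Gaussian vectors are negatives of each other. This gives $S_1,\dots,S_4$ with

$$\operatorname{cov}(S_1+\dots+S_4)\preceq C\kappa^2e^{-cm/\kappa^3}I.$$

Let $W_a=S_a+\epsilon\xi_a$ with independent standard Gaussians $\xi_a$. Each $W_a$ has the law of $W$ in Lemma 10. Given $(W_1,\dots,W_4)$, draw the four blocks independently. For block $a$, draw $((X_i)_{i\in\mathcal I_a},\xi_a')$ from the conditional law of $((X_i)_i,\xi)$ given $W=W_a$ in that lemma.

Each block is then i.i.d. with law $\mu$, each $\xi'_a$ is standard Gaussian, and

$$\sum_{i=1}^kF(X_i)=\sum_{a=1}^4S_a+\epsilon\sum_{a=1}^4(\xi_a-\xi_a').$$

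Since $\epsilon^2\le2\kappa e^{-ck/\kappa}$, every $p\in\mathcal F$ satisfies

$$\operatorname{var}\Big(\sum_ip(X_i)\Big)\le C\kappa^2e^{-ck/\kappa^3}\operatorname{var}(p).\tag{11}$$

Now let $h=f-\mathbb Ef-\Pi f$ and $H_a=\sum_{i\in\mathcal I_a}h(X_i)$. Independence within blocks gives $\sum_a\mathbb EH_a^2=k\operatorname{var}(h)$. For $a\ne b$, conditional independence and Lemma 10 give

$$\mathbb E[H_aH_b]=\mathbb E\big[\mathbb E[H_a\mid W_a]\,\mathbb E[H_b\mid W_b]\big]\le144\kappa^2\operatorname{var}(h).$$

There are twelve ordered pairs, so

$$\operatorname{var}\Big(\sum_ih(X_i)\Big)\le(k+1728\kappa^2)\operatorname{var}(h).\tag{12}$$

Combine (11) for $p=\Pi f$ with (12), using $(x+y)^2\le(1+1/k)x^2+(1+k)y^2$, and divide by $k$. This proves the inequality. A uniformly random permutation makes the coupling exchangeable without changing $\hat f_k$. $\square$

*Proof of Theorem 2.* The statement is invariant under invertible affine maps. Working in the affine hull of the support, we may assume that $\mu$ has a density, mean zero, and identity covariance. Linear functions then satisfy Assumption 2 with $\kappa=C_P(\mu)$, which is universally bounded by the KLS theorem. Theorem 1 gives (1), and linear $f$ gives the covariance bound. $\square$

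## VI. Proofs of Lower Bounds and Applications

### A. Proof of Proposition 4

Part (a): The function $x\mapsto(x-k)_+^2$ is convex and vanishes at zero, so it is superadditive on $[0,\infty)$. Thus

$$kb\ge\operatorname{var}\Big(\sum_iX_i\Big)\ge\mathbb E\Big(\sum_iX_i-k\Big)_+^2\ge\sum_i\mathbb E(X_i-k)_+^2=2ke^{-k}.$$

Part (b): Linear test functions give $\mathbb E|\sum_iX_i|^2\le bkd$. Hence the average of $\mathbb E\langle X_i,X_l\rangle$ over $i\ne l$ is at most $-(1-b)d/(k-1)$.

The entries of $xx^{\mathsf T}-I$ are orthogonal to the linear functions and have total variance $d(d+1)$. Apply the hypothesis to these entries and use Jensen's inequality:

$$akd(d+1)\ge\sum_{i,l}\big(\mathbb E\langle X_i,X_l\rangle^2-d\big)\ge kd(d+1)+k(k-1)\Big(\frac{(1-b)^2d^2}{(k-1)^2}-d\Big).$$

Dividing by $kd(d+1)$ gives the claim. $\square$

### B. Proof of Proposition 5

In both parts, $C_P(\mu)\le1/\alpha$ [20].

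Part (a): Each coordinate marginal is centered, and the second derivative of its potential lies in $[\alpha,\beta]$. Its mode is therefore within $\alpha^{-1/2}$ of zero, and its density is at least

$$\sqrt{\alpha/(2\pi)}\,\exp\big(-\beta(|x|+\alpha^{-1/2})^2/2\big).$$

All norms on the finite-dimensional space $\{\phi':\phi\in\Phi\}$ are equivalent. So there are $a_0,a_1>0$, depending only on $\Phi,\alpha,\beta$, such that $\mathbb E_\mu\phi'(x_j)^2\ge a_0\|\phi'\|_\infty^2$ and $\|\phi''\|_\infty^2\le a_1\|\phi'\|_\infty^2$.

Let $f=\sum_j\phi_j(x_j)$, so that $\operatorname{Lip}(f)^2=\sum_j\|\phi_j'\|_\infty^2$. Put $u=\langle\nabla V,\nabla f\rangle-\operatorname{tr}\nabla^2f$. Integration by parts gives $\mathbb Eu=0$ and

$$\mathbb E[fu]=\mathbb E|\nabla f|^2\ge a_0\operatorname{Lip}(f)^2,$$

$$\mathbb Eu^2=\mathbb E|\nabla^2f|^2+\mathbb E\langle\nabla^2V\,\nabla f,\nabla f\rangle\le(a_1+\beta)\operatorname{Lip}(f)^2.$$

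By the Cauchy–Schwarz inequality, $\operatorname{var}(f)\ge a_0^2\operatorname{Lip}(f)^2/(a_1+\beta)$.

Part (b): Let $f=\langle\theta,g\rangle$ with $|\theta|=1$. Then $\operatorname{Lip}(f)\le L$ and $\partial_\theta f\ge\gamma$ almost everywhere. Since $\mathbb E(\partial_\theta V)^2=\mathbb E\,\partial_\theta^2V\le\beta$,

$$\gamma\le\mathbb E\,\partial_\theta f=\operatorname{cov}(f,\partial_\theta V)\le\sqrt{\beta\operatorname{var}(f)}.\qquad\square$$

### C. Proof of Proposition 6

The coupling does not depend on $w_t$. By Theorem 2, each batch gradient is conditionally unbiased, with variance at most $v=[(1+C/k)\sigma_0^2+Ce^{-ck}\sigma^2]/k$. The usual descent estimate [21] gives

$$\mathbb E\psi(w_{t+1})\le\mathbb E\psi(w_t)-\frac\eta2\,\mathbb E|\nabla\psi(w_t)|^2+\frac{L\eta^2v}{2}.$$

Summing over $t$ proves the claim. $\square$

## VII. Conclusion

For log-concave distributions, antithetic sampling matches the oracle linear control variate up to a factor $1+O(1/k)$ and an exponentially small remainder, in every dimension. Both orders are optimal.

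These are existence results. Like the antithetic map, our coupling requires knowledge of the sampling distribution. We give no bound on the cost of simulating it, and we have not optimized the constants or the dependence on $\kappa$. Finding an efficient sampler with the same guarantee remains open. Since the essential use of convexity is the bound $\|J_t\|\le1$, it is also natural to ask whether a Poincaré inequality alone suffices.

## Appendix A: Removal of the Smoothness Assumptions

Let $\gamma_\delta=\mathcal N(0,\delta I)$, $\mu_\delta=\mu*\gamma_\delta$, and $F_\delta=F*\gamma_\delta$. Then $\mu_\delta$ is log-concave, and $C_P(\mu_\delta)\le\kappa+\delta$ because Poincaré constants are subadditive under convolution.

Up to constant factors and the term $\delta^{-1}I$, the derivatives of order at least two of its potential are cumulants of $\delta^{-1}$-strongly log-concave conditional laws. They are therefore bounded. The map $F_\delta$ is smooth and $1$-Lipschitz, with bounded derivatives of every positive order.

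For an independent standard Gaussian $\xi$, we have $F_\delta(X+\sqrt\delta\,\xi)\to F(X)$ in $L^2$ as $\delta\to0$. After centering and whitening $F_\delta$ and dilating $\mathbb R^d$, condition (2) holds with constants $\kappa_\delta\to\kappa$. For small $\delta$ we have $m>32\kappa_\delta$, so Section IV supplies the required couplings.

Their marginals converge, so a subsequence converges weakly to a coupling of the original laws. The covariance bound passes to the limit by Fatou's lemma in each direction. $\square$
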